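\documentclass[a4paper,10pt,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the two dimensional Euclidean matching problem with large exponent:\\
exact asymptotics on the torus and crossover to the minimax problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the matching of $N$ uniform random points to a square grid on the two dimensional flat torus. The cost is the $p$-th power mean of the edge lengths, and the exponent $p$ diverges with $N$. We determine the leading asymptotics of the optimal cost, in probability, along every such sequence of exponents. For $1\ll p\ll\ln N$ the cost on the unit torus is asymptotic to $(p/\e)^{1/4}\sqrt{\ln N/(4\pi N)}$. For $p$ of order $\ln N$ it is governed by a strictly increasing crossover function, which we characterise by a variational problem but not in closed form. The cost is asymptotic to the minimax cost if and only if $p/\ln N\to\infty$.
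\end{abstract}
\maketitle

\section{Introduction}

Take a complete bipartite graph with $N$ vertices on each side and a nonnegative weight on each edge. A perfect matching is a permutation of $N$ elements, and the assignment problem asks for the one that minimises a given function of the selected weights. In the random Euclidean version \cite{MP} the vertices are points, those on one or both sides are drawn at random, and the weights are distances.

We deal with the grid--Poisson problem in two dimensions, with periodic boundary conditions. Let $L$ be an integer, $N=L^2$ and $\T=\mathbb R^2/L\Z^2$. Let $x_1,\dots,x_N$ be the centres of the unit cells of $\T$, and let $y_1,\dots,y_N$ be independent uniform points. The optimal costs are
\begin{equation}
\epsilon_p=\min_\pi\Big(\frac1N\sum_{i=1}^N\dist(x_i,y_{\pi(i)})^p\Big)^{1/p},\qquad
\epsilon_\infty=\min_\pi\max_i\dist(x_i,y_{\pi(i)}).
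\end{equation}
On the unit torus they must be divided by $\sqrt N$. Throughout the paper,
\[
t=\ln L=\tfrac12\ln N .
\]

In one dimension, Caracciolo and Sicuro \cite{CS} expressed the large $N$ limit of the rescaled cost through a Brownian bridge, and then solved the minimax problem by sending $p$ to infinity. In two dimensions the limits cannot be taken in this order. For fixed $p$ the cost is of order $t^{1/2}$, by the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, whereas Leighton and Shor \cite{LS} showed that $\epsilon_\infty$ is of order $t^{3/4}$.

Sharp constants are now known at both ends. For $p=2$ one has $\epsilon_2^2\sim t/2\pi$, as predicted in \cite{CLPS} and proved in \cite{AST}. Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT} obtained the leading constant of the two-sample problem on the torus for every fixed finite $p$. For $p=\infty$ the answer involves a directed problem. Let $\xi$ be a white noise on the plane, and let
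\begin{equation}\label{AM}
A_M=\max_h\frac1M\Big(\int_0^M\!\!\int_0^{h(x)}\xi\,dy\,dx-\frac12\int_0^Mh'^2\Big),
\end{equation}
where $h$ is continuous, affine between consecutive integers, and zero at $0$ and $M$. Sharpening \cite{OPW}, Otto and Palmieri \cite[Theorem 1]{OP} proved that $\E|A_M-a^*\ln M|$ is bounded, for $M$ a power of $2$, with a constant $a^*\in(0,\infty)$. Cheng, Otto, Palmieri and Wachtel \cite{COP,COPW} then showed that the mean minimax cost on the square is asymptotic to $(4a^*t/3)^{3/4}$.

These results concern a fixed exponent. For growing $p$, the symmetric case of Talagrand's ultimate matching conjecture \cite{Tal} predicts the bound $\epsilon_p\le Cp^{1/4}t^{1/2}$. We find the exact asymptotics in the whole range between the two ends.

\begin{theorem}
There is a continuous, strictly increasing function $\Phi\colon(0,\infty]\to(0,\infty)$ such that, for every sequence $p=p(N)\in[1,\infty]$ tending to infinity, the optimal cost on $\T$ satisfies
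\begin{equation}\label{main}
\frac{\epsilon_p}{t^{3/4}\,\Phi(p/t)}\longrightarrow1\quad\text{in probability.}
\end{equation}
The function $\Phi$ is the limit of the functions $\Phi_M$ of eq.~\eqref{PhiM}, and
\begin{equation}\label{ends}
\Phi(\beta)\sim\Big(\frac{\beta}{4\pi^2\e}\Big)^{1/4}\quad(\beta\to0),\qquad
\Phi(\infty)=\Big(\frac{4a^*}3\Big)^{3/4}.
\end{equation}
If the grid is replaced by a second independent sample, \eqref{main} holds with $\sqrt2\,\Phi$ in place of $\Phi$.
\end{theorem}

In particular,
\begin{equation}\label{explicit}
\epsilon_p\sim\Big(\frac p\e\Big)^{1/4}\sqrt{\frac{\ln N}{4\pi}}\qquad\text{for }1\ll p\ll\ln N,
\end{equation}
and $\epsilon_p/\epsilon_\infty\to1$ in probability if and only if $p/\ln N\to\infty$. Our matchings depend on $p$. We therefore make no claim on Talagrand's conjecture itself, which asks for a single matching.

The proof is carried out for white noise. Identify $\T$ with $\Lambda=[0,L]^2$. Let $\|\cdot\|_p$ be the $L^p$ norm for the normalised area, and let $q=p/(p-1)$. For $g$ of mean zero put
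\begin{equation}\label{dual}
\|g\|_{-1,p}=\min\{\|j\|_p:\dv j=g\}=\sup\Big\{L^{-2}\!\int g\phi:\|\nabla\phi\|_q\le1\Big\}.
\end{equation}
When $L/\ell$ is an integer, let $\xi_\ell$ equal, on each cell of side $\ell$, the mean of $\xi$ on that cell minus its mean on $\Lambda$. Set $S_p=\E\|\xi_1\|_{-1,p}$. Appendix~\ref{appA} shows that, in probability,
\begin{equation}\label{reduction}
\epsilon_p=(1+o(1))S_p+o\big(\min(p,t)^{1/4}t^{1/2}\big)\qquad\text{if }p\to\infty,\ p\le t^{11/10}.
\end{equation}
The Sobolev inequality gives $\|g\|_{-1,p}\le C(\int g^2)^{1/2}$. By Gaussian concentration, uniformly in $p$ and $L$,
\begin{equation}\label{conc}
\Pr\big(\big|\|\xi_1\|_{-1,p}-S_p\big|>s\big)\le2\e^{-s^2/C}.
\end{equation}
The same concentration about the mean holds for any finite dimensional projection of $\xi$ onto functions of mean zero. Here and below $C$ is a universal constant that may change from line to line.

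Section~\ref{below} treats $p\le t/\ln^4t$. Section~\ref{cross} treats all $p$ above a power of $t$ smaller than one. The two ranges overlap, and Section~\ref{general} joins them.

\section{Optimal cost below the crossover}\label{below}

\begin{proposition}\label{P1}
If $p\to\infty$ and $p\le t/\ln^4t$, then $S_p=(1+o(1))(p/\e)^{1/4}\sqrt{t/2\pi}$.
\end{proposition}

We construct both a flux and a test function for \eqref{dual}, one band of frequencies at a time. This is in the spirit of the scale-by-scale homogenization of \cite{CMOW}. Each new contribution to the flux is nearly orthogonal to the flux already present, and this reduces the Gaussian growth $p^{1/2}$ to $p^{1/4}$.

Fix $\nu\in(0,\frac12)$. In this section $o(1)$ refers to $L\to\infty$ at fixed $\nu$, uniformly in the other variables. Put
\[
D=\ln^2t,\qquad n=\lfloor t/D\rfloor-1,\qquad \ell_k=L\e^{-(k+1)D},\qquad u_k=\nu+k/n .
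\]
On $\T$ write $\xi=\sum_\omega\hat\xi(\omega)\e^{i\omega\cdot x}$, with $\E|\hat\xi(\omega)|^2=L^{-2}$. For $1\le k\le n$ let $\xi^{(k)}$ be the part of $\xi$ in the band $1/\ell_{k-1}<|\omega|\le1/\ell_k$. These parts are independent. By Appendix~\ref{appA}, their sum $\xi^\sharp$ satisfies
\begin{equation}\label{sharp}
\E\|\xi_1-\xi^\sharp\|_{-1,p}\le C\sqrt{pD}=o(p^{1/4}t^{1/2}),
\end{equation}
so we may work with $\xi^\sharp$.

For a symmetric matrix $B$ with eigenvalues in $[1/t,1]$, let
\[
g_k(x;B)=\sum_{\omega\text{ in band }k}\frac{\hat\xi(\omega)\e^{i\omega\cdot x}}{\omega\cdot B\omega},
\qquad\text{so that}\qquad-\dv(B\nabla g_k)=\xi^{(k)}.
\]
At every point,
\begin{equation}\label{cov}
\E[\xi^{(k)}g_k]=(1+o(1))\frac{D}{2\pi\sqrt{\det B}},\qquad
\operatorname{Cov}(\nabla g_k)=(1+o(1))\frac{D\,B^{-1}}{4\pi\sqrt{\det B}},
\end{equation}
the second relation in the sense of quadratic forms. Indeed $|\omega|\ge\e^D/L$, so replacing $L^{-2}\sum_\omega$ by $(2\pi)^{-2}\int d\omega$ causes an error at most $t^C\e^{-D}$. One then uses the identity $\int_{|\omega|=1}(\omega\cdot B\omega)^{-1}=2\pi/\sqrt{\det B}$ and its derivative in $B$. Note that $\e^{-D}$ is smaller than every power of $1/t$. We write $[Y]_r=\sup_x(\E|Y(x)|^r)^{1/r}$.

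\subsection*{Upper bound}

For $v\in\mathbb R^2$ define
\[
B_k(v)=\Big(I+pu_k\frac{v\otimes v}{1+|v|^2}\Big)^{-1},\qquad b_k(x;v)=B_k(v)\nabla g_k(x;B_k(v)).
\]
Starting from $J_{-1}=J_0=\Delta_0=0$, put
\[
\Delta_k(x)=b_k(x;J_{k-2}(x)),\qquad J_k=J_{k-1}+\Delta_k .
\]

We first correct the divergence of $J_n$. The divergence of $b_k(\cdot;v)$ does not depend on $v$. Hence $b_k(x;v)=b_k(x;0)+\nabla_x^\perp\psi_k(x;v)$, where $\psi_k$ has frequencies in band $k$. The field
\[
j=\sum_k\Big(b_k(x;0)+\nabla^\perp\big[\psi_k(x;J_{k-2}(x))\big]\Big)=J_n+\sum_k\partial_v\psi_k\,\nabla^\perp J_{k-2}
\]
then satisfies $-\dv j=\xi^\sharp$.

For fixed $v$, the fields $\partial_vb_k$, $\ell_k\nabla_xb_k$ and $\ell_{k-1}^{-1}\partial_v\psi_k$ are centred Gaussian with variance at most $t^C$, and they are independent of $J_{k-2}$. Therefore
\[
[\nabla J_k]_p\le[\nabla J_{k-1}]_p+t^C[\nabla J_{k-2}]_p+t^C/\ell_k .
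\]
By induction $[\nabla J_k]_p\le2t^C/\ell_k$. Since $\ell_{k-1}/\ell_{k-2}=\e^{-D}$, we obtain $[j-J_n]_p=o(1)$.

Now fix $x$. Given the first $k-1$ bands, $\Delta_k$ is centred Gaussian. By \eqref{cov}, its covariance $\mathsf C$ satisfies
\[
\tr\mathsf C\le(1+o(1))\frac{D\sqrt{pu_k}}{4\pi},\qquad
J_{k-2}\cdot\mathsf CJ_{k-2}\le(1+o(1))\frac{D\,(1+|J_{k-2}|^2)}{4\pi\sqrt{pu_k}}.
\]
Using $J_{k-1}=J_{k-2}+\Delta_{k-1}$ and Young's inequality twice, we get
\begin{equation}\label{radial}
J_{k-1}\cdot\mathsf CJ_{k-1}\le(1+o(1))(1+\nu)^2\frac{D\,(1+|J_{k-1}|^2)}{4\pi\sqrt{pu_k}}+\frac C\nu D\sqrt p\,|\Delta_{k-1}|^2 .
\end{equation}
Set
\[
\lambda_k=\frac{\pi\sqrt p}{(1+\nu)^3\,t\sqrt{u_k}},\qquad\mathcal E_k=\lambda_k\big(|J_k|^2+\nu|\Delta_k|^2\big).
\]
For a centred Gaussian vector $\Delta$ with covariance $\mathsf C$, and $0\le2\mu\tr\mathsf C<1$,
\[
\ln\E\,\e^{y\cdot\Delta+\mu|\Delta|^2}\le\frac{\frac12y\cdot\mathsf Cy+\mu\tr\mathsf C}{1-2\mu\tr\mathsf C}.
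\]
We apply this with $y=2\lambda_kJ_{k-1}$ and $\mu=(1+\nu)\lambda_k$, for which $\mu\tr\mathsf C=O(pD/t)=o(1)$. With \eqref{radial}, for large $L$,
\[
\ln\E\big[\e^{\mathcal E_k}\mid\xi^{(1)},\dots,\xi^{(k-1)}\big]
\le\lambda_k\Big(1+\frac{D}{2tu_k}\Big)|J_{k-1}|^2+\nu\lambda_k|\Delta_{k-1}|^2+\frac{pD}{4t}
\le\mathcal E_{k-1}+\frac p{4n}.
\]
The last step uses $nD\le t$ and $\lambda_{k-1}/\lambda_k\ge1+1/(2nu_k)$. Thus $\E\,\e^{\lambda_n|J_n|^2}\le\e^{p/4}$. Since $r^p\le(p/2\e\lambda)^{p/2}\e^{\lambda r^2}$,
\[
[J_n]_p\le(1+\nu)^{7/4}(p/\e)^{1/4}\sqrt{t/2\pi}.
\]
As $\nu$ is arbitrary, the upper bound follows.

\subsection*{Lower bound}

Let $\tilde g_k$ be defined as $g_k$, but on the narrower band $\e^{\nu D}/\ell_{k-1}<|\omega|\le1/\ell_k$. It satisfies \eqref{cov} with $\tilde D=(1-\nu)D$ in place of $D$. With $\hat v=v/|v|$, put
\[
G_k(x;v)=c_k|v|\,\tilde g_k\Big(x;\ \hat v^\perp\!\otimes\hat v^\perp+\frac{\hat v\otimes\hat v}{pu_k}\Big),\qquad
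c_k^2=\frac{2\pi}{nu_k\tilde D\sqrt{pu_k}},
\]
and $G_k(x;0)=0$. Let $\phi_0=\frac L{2\pi}\sin\frac{2\pi x_1}L$ and $X_0=\nabla\phi_0$, and define
\[
X_k=X_{k-1}+(\nabla_xG_k)(x;X_{k-1}),\qquad\phi=\phi_0+\sum_{k=1}^nG_k(x;X_{k-1}(x)).
\]
The function $\phi$ is Lipschitz. For almost every $x$, almost surely no $X_k(x)$ vanishes.

Given $X_{k-1}(x)=v$, we have $X_k(x)=|v|(\hat v+Z)$ with $Z$ centred Gaussian. By \eqref{cov}, the variance of $Z$ is $(1+o(1))/(2nu_k)$ across $v$ and $(1+o(1))p/(2n)$ along $v$. Both are $O(\ln^{-2}t)$, so the event $|Z|>\ln^{-1/4}t$ contributes $o(1/n)$ to the expectations below. For $y=\hat v+sZ$,
\[
\frac{d^2}{ds^2}|y|^r=r|y|^{r-2}\Big((2-r)\frac{(Z\cdot\hat v^\perp)^2}{|y|^2}+(r-1)|Z|^2\Big).
\]
Taylor's formula with $r=1$ and $r=q$, and the relation $(q-1)p\to1$, give
\[
\E|\hat v+Z|=1+\frac{1+o(1)}{4nu_k},\qquad
\E|\hat v+Z|^q=1+\frac{1+o(1)}{4n}\Big(\frac1{u_k}+1\Big).
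\]
Multiplying over the bands,
\begin{equation}\label{Xmom}
\E|X_k|=(1+o(1))|X_0|\Big(\frac{u_k}\nu\Big)^{1/4},\qquad
\E|X_k|^q\le(1+o(1))|X_0|^q\Big(\frac{\e(1+\nu)}\nu\Big)^{1/4}.
\end{equation}

As in the upper bound, independence gives $[\nabla X_k]_q\le t^C[\nabla X_{k-1}]_q+t^C/\ell_k$, hence $[\nabla X_k]_q\le2t^C/\ell_k$. Because of the gap between the bands, $\partial_vG_k$ has standard deviation at most $t^C\ell_{k-1}\e^{-\nu D}$. Since $\nabla\phi-X_n=\sum_k\partial_vG_k\nabla X_{k-1}$, we get $[\nabla\phi-X_n]_q=o(1)$.

Given all Fourier modes outside its own band, $G_k(x;X_{k-1})$ is centred. Therefore \eqref{cov} and \eqref{Xmom} give
\[
\E[\xi^\sharp\phi]=(1+o(1))\sum_k\E|X_{k-1}|\,\frac{c_k\tilde D\sqrt{pu_k}}{2\pi}
=(1+o(1))\,|X_0|\Big(\frac p\nu\Big)^{1/4}\sqrt{\frac{n\tilde D}{2\pi}}.
\]
On the other hand, by \eqref{dual}, H\"older's inequality and \eqref{conc},
\[
L^{-2}\!\int\E[\xi^\sharp\phi]\le\big(\E\|\xi^\sharp\|_{-1,p}+C\sqrt p\big)\big(\E\|\nabla\phi\|_q^q\big)^{1/q}.
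\]
Since $\|X_0\|_q/\|X_0\|_1\to1$, it follows that
\[
\E\|\xi^\sharp\|_{-1,p}\ge(1+o(1))\frac{(1-\nu)^{1/2}}{(1+\nu)^{1/4}}\Big(\frac p\e\Big)^{1/4}\sqrt{\frac t{2\pi}}.
\]
Letting $\nu\to0$ proves Proposition~\ref{P1}.

\section{Optimal cost in the crossover region}\label{cross}

When $p$ is comparable with $t$, the response to one band is no longer linear, and we argue with curves. The passage from a curve to inscribed polygons goes back to \cite{LS}. The affine rescaling to a directed problem, and the additivity over scales of the power $4/3$ of the cost, are ideas of \cite{OP,COP} for $p=\infty$. The new ingredient is a potential. It describes the rare places where a finite exponent allows the flux to be larger.

A \emph{polygon} is an oriented polygonal line $P$, closed or not, of length $|P|$. We write $\xi(P)$ for the integral of $\xi$ against the winding number of $P$, after closing $P$ by its chord if it is open. The same notation is used for functions in place of $\xi$. If $P$ is cut into consecutive arcs $P_i$, and $P'$ is the polygon of their chords, then
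\begin{equation}\label{add}
\xi(P)=\xi(P')+\sum_i\xi(P_i).
\end{equation}

Let $M$ be a large power of $2$ and $\tau=\ln M$. Let $\mathcal H$ be the set of functions $h$ as in \eqref{AM} with $|h'|\le\tau^{9/16}$. Let
\[
\mathcal C=\{0,\dots,M-1\}\times\{y\in\Z:|y|\le\tau M\}.
\]
A potential $V\colon\mathcal C\to\mathbb R$ is \emph{admissible} if the mean of $\e^V$ over $\mathcal C$ is at most $1$. Define
\[
A(h)=\frac1M\Big(\xi(\operatorname{graph}h)-\frac12\int_0^Mh'^2\Big),\qquad
\bar V(h)=\frac1M\sum_{x=0}^{M-1}V(x,\lfloor h(x)\rfloor),
\]
and, for $\kappa\ge0$,
\begin{equation}\label{F}
F(\kappa)=\inf_{V\text{ admissible}}\ \max_{h\in\mathcal H}\big(A(h)-\kappa\bar V(h)\big),\qquad
f(\kappa)=\frac{\E F(\kappa)}\tau .
\end{equation}
Put $\Sigma(u)=(4u/3)^{3/4}$, so that $\Sigma'=\Sigma^{-1/3}$. From now on $\nu=\tau^{-c}$, where $c>0$ is a small universal constant. For $\beta\in(0,\infty]$ let
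\begin{equation}\label{PhiM}
\Phi_M(\beta)=\min_{0\le\kappa\le\nu^{-2}}\ \max_{0\le\alpha\le3}\ \Sigma\big(2\nu+f(\kappa)+\kappa\alpha\big)\,\e^{-\alpha/\beta}.
\end{equation}
We check below that the argument of $\Sigma$ is positive. Note that $\Phi_M$ does not depend on $L$.

\begin{proposition}\label{P2}
If $L$ is large, $t^{4/5}\le\tau\le4t^{4/5}$, and $p=\beta t$ with $\nu\le\beta<\infty$, then
\[
\big|t^{-3/4}S_p-\Phi_M(\beta)\big|\le C\nu^{3/4}.
\]
\end{proposition}

In the proof we use the notation
\[
\zeta=t^{-3/4}\xi,\qquad\zeta_1=t^{-3/4}\xi_1,\qquad\theta=t^{-1/20},\qquad\delta=\tau/t\in[\theta^4,4\theta^4].
\]
Let $m$ be the largest integer with $M^{m+1}\le L$, so that $1-2\delta\le m\delta\le1$. The symbol $O^*(x)$ denotes a quantity bounded in absolute value by $\nu^{-C}x$, with $C$ independent of $c$. We fix $c$ so small that the finitely many factors $\nu^{-C}$ met below are less than $\nu^4\theta^{-1/2}$ for large $L$.

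The next two lemmas are proved in Appendix~\ref{appB}.

\begin{lemma}\label{L1}
With probability tending to one, $\sup|\zeta_1|\le C\theta^5$, and every polygon $P\subset[-10L,10L]^2$ with $n$ edges satisfies
\begin{itemize}
\item[(i)] $|\zeta(P)|\le C\theta^3(|P|+n)$ if $n\le M^2$;
\item[(ii)] $|\zeta(P)|\le C\theta^5n(\diam P+1)$.
\end{itemize}
On the same event, if $P\subset\Lambda$, then
\begin{itemize}
\item[(iii)] $|\zeta_1(P)-\zeta(P)|\le C\theta^5(|P|+n)$;
\item[(iv)] $|\zeta_1(P)|\le C\theta^5n\diam P$;
\item[(v)] $|\zeta_1(P)|\le C\theta^3|P|$ if $|P|\le M$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{L2}
Assume the event of Lemma~\ref{L1}, and let $0<\eta<1$. Let $P\subset[-10L,10L]^2$ go from $a$ to $b\ne a$ with at most $M+2$ edges. Put $d=|b-a|$ and $X=|P|-d$. By replacing disjoint arcs of total length at most $4X/\eta^2$ by their chords, one can turn $P$ into a graph $P'$ over $[a,b]$ with slopes at most $\eta$ in absolute value. The polygon $P''$ that interpolates $P'$ over $M$ equal subintervals of $[a,b]$ satisfies
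\[
|\zeta(P)-\zeta(P'')|\le C\big(\theta^3X/\eta^2+\theta^5d+M\big).
\]
\end{lemma}

\subsection*{The directed problem}

The admissible potentials form a convex set containing $0$, and they are bounded above by $\ln|\mathcal C|\le3\tau$. The pairs $(\kappa V,\kappa)$ therefore form a convex cone, on which the maximum in \eqref{F} is convex. It follows that $F$ is convex, nonincreasing and $3\tau$-Lipschitz in $\kappa$. Each $A(h)$ has variance at most $\tau^{9/16}$, so Gaussian concentration gives
\begin{equation}\label{Fconc}
\Pr\big(|F(\kappa)-\tau f(\kappa)|>s\big)\le2\exp\big(-s^2/2\tau^{9/16}\big).
\end{equation}

We claim that
\begin{equation}\label{fbounds}
-\nu\le f(\kappa)\le C\qquad(0\le\kappa\le\nu^{-2}).
\end{equation}
As a process in $h$, $\xi(\operatorname{graph}h)$ has the law of $\tau^{1/4}\xi(\operatorname{graph}(h/\sqrt\tau))$. By Lemma~\ref{L1}(i), the latter is at most $C\tau M+C\sqrt\tau\int|h'|$ with high probability. So the median of $F(0)$ is at most $C\tau$, and \eqref{Fconc} gives the upper bound.

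For the lower bound, average over $h(x)=y\min(x,M-x)$, with $y$ uniform in $[-1,1]$. For uniform $x$, the law of $(x,\lfloor h(x)\rfloor)$ has relative entropy at most $\ln(C\tau)$ with respect to the uniform law on $\mathcal C$. By Gibbs' inequality, the average of $\bar V(h)$ is then at most $\ln(C\tau)$ for every admissible $V$. Hence $\tau f(\kappa)\ge-1-\kappa\ln(C\tau)$, which proves \eqref{fbounds}.

The expression in \eqref{PhiM} is thus continuous, quasiconvex in $\kappa$ and log-concave in $\alpha$. By Sion's theorem \cite{Sion}, the minimum and the maximum can be exchanged. Also $\Phi_M\le C$.

A \emph{frame} consists of distinct points $a,b\in\Z^2\cap[-2L,2L]^2$ and a number $\sigma\in t^{-1}\Z\cap[\nu,\nu^{-2}]$. Put $d=|b-a|$. We identify the frame with the affine map
\[
T(x,y)=a+\frac xM(b-a)+\frac{y}{M\,t^{1/2}\sigma^{2/3}}(b-a)^\perp .
\]
The polygons $P_h=T(\operatorname{graph}h)$, $h\in\mathcal H$, are exactly the graphs from $a$ to $b$, with $M$ equal steps, whose slopes are bounded by
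\[
\eta=\tau^{9/16}t^{-1/2}\sigma^{-2/3}.
\]
Both $\eta/\theta$ and $\theta/\eta$ are $O^*(1)$.

Let $A^T$ and $F^T$ be defined with the white noise obtained by pulling $\xi$ back under $T$ and normalising. Let $\mathcal D_h$ be half the integral over $[a,b]$ of the squared slope of $P_h$. A change of variables gives
\begin{equation}\label{scale}
\zeta(P_h)-\sigma\mathcal D_h=\frac{d}{t\sigma^{1/3}}A^T(h),\qquad
|P_h|-d\le\mathcal D_h\le(1+\eta^2)(|P_h|-d).
\end{equation}
There are at most $L^5$ frames, and $\theta^2\tau^{23/16}\ge t^{21/20}$. So \eqref{Fconc}, applied on a net of values of $\kappa$, shows that with probability tending to one
\begin{equation}\label{allframes}
|F^T(\kappa)-\tau f(\kappa)|\le\theta\tau\quad\text{for all frames }T\text{ and all }\kappa\in[0,\nu^{-2}].
\end{equation}
We now fix a noise for which \eqref{allframes} and Lemma~\ref{L1} hold. By \eqref{conc}, it suffices to show that $\|\zeta_1\|_{-1,p}$ is then within $C\nu^{3/4}$ of $\Phi_M(\beta)$.

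\subsection*{Upper bound}

Let $\kappa$ attain the minimum in \eqref{PhiM}, and put $f_+=\max(f(\kappa),0)$. For each frame take the positive part $V^T$ of a nearly optimal potential. Then $0\le V^T\le3\tau$, the mean of $\e^{V^T}$ is at most $2$, and
\begin{equation}\label{VT}
A^T(h)\le\tau f_++2\theta\tau+\kappa\bar V^T(h)\qquad(h\in\mathcal H).
\end{equation}

We first combine these potentials into one function on $\Lambda$. Put $\ell_k=M^{k+1}$ and $r_k=\lceil\ell_k/t^2\rceil$. For $1\le k\le m$, a frame has \emph{level} $k$ if $a,b\in r_k\Z^2$ and $d\le2\ell_k$. On each square $Q$ of the grid of mesh $\ell_{k-1}$, let $\mathcal V_k$ be the largest value of $V^T(x,y)$ over the frames of level $k$ and the sites $(x,y)\in\mathcal C$ such that
\[
\dist(a,Q)\le2\ell_k,\qquad\dist(T(x,y),Q)\le7\ell_{k-1}.
\]
If there is no such value, let $\mathcal V_k=0$ on $Q$.

At most $t^{10}$ frames affect a given square of mesh $\ell_k$, and each site of a frame affects at most $C$ squares $Q$. So the mean of $\e^{\mathcal V_k}$ on a square of mesh $\ell_k$ is at most $t^{12}$. Averaging successively over $k=1,\dots,m$, we find that the function $\alpha=t^{-1}\sum_k\mathcal V_k$ satisfies
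\begin{equation}\label{alpha}
0\le\alpha\le3,\qquad L^{-2}\!\int_\Lambda\e^{t\alpha}\le4t^{12m}.
\end{equation}

\emph{One change of scale.} Let $\gamma\subset\Lambda$ be a polygon of length $\ell_k$, $1\le k\le m$, with chord $z$. Cut it into $M$ arcs $\gamma_i$ of length $\ell_{k-1}$, with chords $z_i$. Let $P$ be the polygon of these chords, and put $v_i=t^{-1}\min_{\gamma_i}\mathcal V_k\in[0,3\delta]$. We claim that, for $\nu\le u\le C\nu^{-2}$,
\begin{equation}\label{step}
\zeta(P)\le\sum_i\Sigma(u+\delta f_++\kappa v_i)|z_i|-\Sigma(u)|z|+O^*(\sqrt\theta\,\delta\ell_k).
\end{equation}

Put $\sigma_*=\Sigma(u+\delta f_+)$. Choose a frame of level $k$ with $\sqrt\theta\le\sigma_*-\sigma\le2\sqrt\theta$, and with $a,b$ within $2r_k$ of the ends of $P$. Extend $P$ by two segments so that it goes from $a$ to $b$. By \eqref{add} and Lemma~\ref{L1}(ii), this changes $\zeta(P)$ by at most $C\theta^5\ell_k$. The excess length of the extended polygon is $X\le|P|-|z|+8r_k$. Lemma~\ref{L2} gives polygons $P'$ and $P''=P_h$, with $h\in\mathcal H$, such that
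\[
\zeta(P)\le\zeta(P_h)+O^*(\theta)X+C\theta^5\ell_k,\qquad|P_h|-d\le X.
\]

To bound $\bar V^T(h)$, consider a point of $P'$ above the $x$-th subinterval of $[a,b]$. It lies within $3d/M\le6\ell_{k-1}$ of $T(x,\lfloor h(x)\rfloor)$. If it belongs to an unreplaced part of $z_i$, then all of $\gamma_i$ is within $7\ell_{k-1}$ of that site, and so $V^T(x,\lfloor h(x)\rfloor)\le tv_i$. For the other points we use $V^T\le3\tau$. Integrating over $[a,b]$,
\[
\frac dt\,\bar V^T(h)\le\sum_iv_i|z_i|+3\delta\Big(\frac{4X}{\eta^2}+4r_k\Big).
\]
Together with \eqref{scale} and \eqref{VT}, these bounds give
\[
\zeta(P)\le(\sigma+O^*(\theta))X+\sigma^{-1/3}\Big(\delta f_+|z|+\kappa\sum_iv_i|z_i|\Big)+O^*(\theta\delta\ell_k).
\]
The coefficient of $X$ is at most $\sigma_*$, and $\sigma^{-1/3}=\sigma_*^{-1/3}+O^*(\sqrt\theta)$. Hence
\[
\zeta(P)\le\sum_i\big(\sigma_*+\kappa v_i\sigma_*^{-1/3}\big)|z_i|-\big(\sigma_*-\delta f_+\sigma_*^{-1/3}\big)|z|+O^*(\sqrt\theta\,\delta\ell_k).
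\]
This is \eqref{step}, by Taylor's formula for $\Sigma$ at $u+\delta f_+$, whose remainder is $O^*(\delta^2)$.

\emph{All scales.} Apply \eqref{step} to $\gamma$ with $u=\nu$, then to each $\gamma_i$ with $u=\nu+\delta f_++\kappa v_i$, and so on down to arcs of length $\ell_0=M$. The intermediate terms cancel. The final value of $u$ on an arc is at most $\nu+f_++\kappa\alpha(y)$ for each of its points $y$. Using \eqref{add}, \eqref{fbounds} and Lemma~\ref{L1}(iii),(v), we obtain
\begin{equation}\label{curve}
\zeta_1(\gamma)\le\int_\gamma\Sigma\big(2\nu+f(\kappa)+\kappa\alpha\big)\,ds+O^*(\sqrt\theta)|\gamma|.
\end{equation}

This bound extends to every polygon $\gamma\subset\Lambda$ with $|\gamma|\le L$. If $|\gamma|<M$, use (v). Otherwise cut $\gamma$ into fewer than $M$ arcs of each length $\ell_0,\dots,\ell_m$, and one remainder shorter than $M$. The polygon of their chords has at most $M^2$ edges. By (i) and (iii) it contributes at most $C\theta^3|\gamma|$.

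\emph{From curves to functions.} Let $\phi$ be continuous and piecewise affine; such functions suffice in \eqref{dual}. For almost every $s$, the boundary of $U=\{\phi>s\}$ inside $\Lambda$ consists of finitely many simple polygons $\Gamma$, which we orient with $U$ on the left. Each is closed or ends on $\partial\Lambda$, and in the second case we close it along the shorter way around $\partial\Lambda$. The indicator of $U$ differs from the sum of their winding numbers by a constant, which does not matter because $\int_\Lambda\zeta_1=0$.

Cut each $\Gamma$ into $\lceil|\Gamma|/L\rceil$ equal arcs, and apply \eqref{curve} to them. Their chords and the closing edges form a polygon with at most $|\Gamma|/L+5$ edges and diameter at most $C\min(|\Gamma|,L)$. By (iv) it contributes at most $C\theta^5|\Gamma|$. The coarea formula now gives
\[
\int_\Lambda\zeta_1\phi\le\int_\Lambda\Big(\Sigma\big(2\nu+f(\kappa)+\kappa\alpha\big)+\nu\Big)|\nabla\phi|
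\le\int_\Lambda\big(\Phi_M(\beta)\,\e^{\alpha/\beta}+\nu\big)|\nabla\phi|.
\]
Since $p/\beta=t$, H\"older's inequality and \eqref{alpha} yield
\[
\|\zeta_1\|_{-1,p}\le\Phi_M(\beta)(4t^{12m})^{1/p}+\nu\le\Phi_M(\beta)+C\nu .
\]

\subsection*{Lower bound}

Exchanging the minimum and the maximum in \eqref{PhiM}, we find $\alpha_*\in[0,3]$ such that
\[
\Phi_M(\beta)=\Sigma(2\nu+w)\,\e^{-\alpha_*/\beta},\qquad
w=\min_{0\le\kappa\le\nu^{-2}}\big(f(\kappa)+\kappa\alpha_*\big)\le C.
\]
If $w\le0$, then $\Phi_M(\beta)\le C\nu^{3/4}$ and there is nothing to prove. So let $w>0$. Put $S=\|\zeta_1\|_{-1,p}$, and let $j$ attain the minimum in \eqref{dual}. Let $\mu$ be the measure $|j/S|^p\,dx$ on $\Lambda$, whose mass is $L^2$. We construct a closed polygon that encloses much noise while avoiding the places where $\mu$ is large.

For an edge $z$ starting at $a$, let $\mathsf B(z)$ be the disc of centre $a$ and radius $4|z|$. Every edge will have its ends in $\Z^2$ and will carry a label $\alpha(z)$ such that
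\begin{equation}\label{label}
\mu(\mathsf B(z))\le\e^{t\alpha(z)}|z|^2 .
\end{equation}
Let $\gamma_0$ be the boundary of a lattice square of side $\lfloor L/20\rfloor$ in the middle of $\Lambda$, with labels $t^{-1}\ln500$. Let $\sigma_k$ be $\Sigma(\nu+k\delta w)$ rounded to $t^{-1}\Z$. For $1\le k\le m$ we obtain $\gamma_k$ from $\gamma_{k-1}$ by replacing each edge by $M$ edges, as follows. The choices use independent auxiliary randomness, whose expectation we denote by $\mathbf E$.

\emph{Refining an edge.} Let $z=[a,b]$ have length $d$, and let $T$ be the frame $(a,b,\sigma_k)$. Let $\mathsf B_{x,y}$ be the disc of centre $T(x,y)$ and radius $12d/M$. Define on $\mathcal C$
\[
V(x,y)=\ln\Big(1+\frac{M^2\,\mu(\mathsf B(z)\cap\mathsf B_{x,y})}{d^2\,\e^{t\alpha(z)}}\Big)\in[0,\ln(1+M^2)].
\]
Each point lies in at most $Ct^{1/2}\sigma_k^{2/3}$ of these discs, so $V-\ln t$ is admissible. By \eqref{allframes} and the definition of $w$,
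\[
\max_{h\in\mathcal H}\Big(A^T(h)-\kappa\big(\bar V(h)-\tau\alpha_*\big)\Big)\ge\tau(w-2\theta)\qquad(0\le\kappa\le\nu^{-2}).
\]
Apply the minimax theorem on the convex hull of the compact set of pairs $(A^T(h),\bar V(h))$. It gives a random $h$, with finitely many values, that satisfies this inequality in the mean for all $\kappa$ at once. We take $\kappa=0$ and $\kappa=\nu^{-2}$, and use $A^T\le F^T(0)\le C\tau$. This gives
\begin{equation}\label{mixed}
\mathbf EA^T(h)\ge\tau(w-2\theta),\qquad\mathbf E\bar V(h)\le\tau(\alpha_*+C\nu^2).
\end{equation}
Replace $z$ by the polygon $P$ obtained from $P_h$ by rounding its vertices to $\Z^2$. Give the $x$-th edge $z'$ of $P$ the label
\[
\alpha(z')=\alpha(z)+t^{-1}\big(V(x,\lfloor h(x)\rfloor)+\ln4\big).
\]

The new edges have length between $d/M-2$ and $(1+\eta^2)d/M+2$. By induction, every edge $z'$ of $\gamma_k$ satisfies
\begin{equation}\label{lengths}
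\frac{L}{50M^k}\le|z'|\le\frac{|\gamma_0|}{4M^k}\exp\big(O^*(\theta^{-2})\big).
\end{equation}
In particular $d\ge M^2/50$ at each step, and the edges of $\gamma_m$ are shorter than $M^3$. Moreover $|z'|\ge d/2M$ and $\mathsf B(z')\subset\mathsf B(z)\cap\mathsf B_{x,\lfloor h(x)\rfloor}$. So \eqref{label} is preserved, and all the discs $\mathsf B(z')$ stay in $\Lambda$.

\emph{The enclosed noise.} Rounding changes the length by at most $2M$. By Lemma~\ref{L1}(ii), applied to $M$ quadrilaterals, it changes $\zeta$ by at most $C\theta^5d$. Thus \eqref{scale} and \eqref{mixed} give
\[
\mathbf E\big[\zeta(P)-\sigma_k|P|\big]\ge-\big(\sigma_k-\delta w\sigma_k^{-1/3}+O^*(\theta\delta)\big)d
=-\big(\sigma_{k-1}+O^*(\theta\delta)\big)d .
\]
We sum over the edges and over $k$. The lengths $|\gamma_k|$ increase, $\sigma_0\le C\nu^{3/4}$, and $|\zeta(\gamma_0)|\le C\theta^5|\gamma_0|$. Therefore
\begin{equation}\label{gain}
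\mathbf E\,\zeta(\gamma_m)\ge\big(\Sigma(2\nu+w)-C\nu^{3/4}\big)\,\mathbf E|\gamma_m|.
\end{equation}

\emph{The flux.} Let $\chi$ be the uniform probability density on the unit disc. By Jensen's inequality and \eqref{label}, on an edge $z$ of $\gamma_m$ we have
\[
|j*\chi|\le S\mu(\mathsf B(z))^{1/p}\le S\e^{(\alpha(z)+6\delta)/\beta}.
\]
The flux of $j*\chi$ through $\gamma_m$ equals $(\zeta_1*\chi)(\gamma_m)$. Convolution with $\chi$ changes the winding number by at most $|\gamma_m|$ in $L^1$. So the bound on $\sup|\zeta_1|$ and Lemma~\ref{L1}(iii) give
\begin{equation}\label{flux}
\zeta(\gamma_m)\le S\sum_{z\in\gamma_m}|z|\,\e^{(\alpha(z)+6\delta)/\beta}+C\theta^5|\gamma_m|.
\end{equation}

Choose one of the $4M^m$ edges of $\gamma_m$ uniformly. The labels of its successive ancestors have increments in $[0,3\delta]$. By \eqref{mixed}, the conditional means of these increments are at most $\delta(\alpha_*+C\nu^2)$. By the Azuma--Hoeffding inequality, the final label exceeds $\alpha_*+C\nu^2$, with a larger $C$, with probability at most $\exp(-\nu^4/C\theta^4)$.

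This probability outweighs both the factor $\exp(O^*(\theta^{-2}))$ in \eqref{lengths} and the bound $\e^{4/\nu}$ on the exponential in \eqref{flux}. The exceptional edges therefore contribute at most $\nu|\gamma_0|$ to the mean of the sum in \eqref{flux}. Since $\beta\ge\nu$,
\[
\mathbf E\,\zeta(\gamma_m)\le\big((1+C\nu)S\e^{\alpha_*/\beta}+C\theta^5\big)\,\mathbf E|\gamma_m|.
\]
Comparison with \eqref{gain} gives $S\ge\Phi_M(\beta)-C\nu^{3/4}$. This proves Proposition~\ref{P2}.

\section{General solution: the crossover function}\label{general}

The convergence of $\Phi_M$ follows from the freedom in the choice of $M$. Write $\nu_M=(\ln M)^{-c}$. If $M\le M'\le M^2$ are large powers of $2$, Proposition~\ref{P2} applies to both with one and the same $L$. Hence $|\Phi_M-\Phi_{M'}|\le C\nu_M^{3/4}$ on $[\nu_M,\infty)$, and by continuity also at $\infty$. These errors decrease geometrically along $M,M^2,M^4,\dots$. So $\Phi_M$ converges to a function $\Phi$, and $|\Phi_M-\Phi|\le C\nu_M^{3/4}$ on $[\nu_M,\infty]$. In particular $\Phi$ is continuous and nondecreasing on $(0,\infty]$. With $c'=4c/5$, Proposition~\ref{P2} becomes
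\begin{equation}\label{rate}
\big|t^{-3/4}S_p-\Phi(p/t)\big|\le Ct^{-3c'/4}\qquad(t^{1-c'}\le p<\infty).
\end{equation}

Given a small $\beta$, choose $L$ with $t^{-c'}\le\beta\le2t^{-c'}$, and put $p=\beta t$. Both \eqref{rate} and Proposition~\ref{P1} apply, and
\[
\Phi(\beta)=t^{-3/4}S_p+O(\beta^{3/4})=(1+o(1))\Big(\frac\beta{4\pi^2\e}\Big)^{1/4}.
\]
This is the first relation in \eqref{ends}, and it shows that $\Phi>0$.

By the max--min form of \eqref{PhiM}, the function $b\mapsto\ln\Phi_M(1/b)$ is convex. So $b\mapsto\ln\Phi(1/b)$ is convex and nonincreasing on $[0,\infty)$, and it tends to $-\infty$. Such a function is strictly decreasing. Hence $\Phi$ is strictly increasing.

To prove \eqref{main} we may pass to subsequences, and there are three cases.
\begin{itemize}
\item If $p\le t^{1-c'}$, use \eqref{reduction}, Proposition~\ref{P1} and the behaviour of $\Phi$ at zero.
\item If $t^{1-c'}\le p\le t^{11/10}$, use \eqref{reduction} and \eqref{rate}. The errors are negligible because $\Phi(\beta)\ge\min(\beta,1)^{1/4}/C$.
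\item If $p\ge p_0=t^{11/10}$, use $\epsilon_{p_0}\le\epsilon_p\le N^{1/p_0}\epsilon_{p_0}$ and the continuity of $\Phi$ at infinity.
\end{itemize}
For two samples, Appendix~\ref{appA} gives \eqref{reduction} with $\sqrt2S_p$, and the same argument applies.

It remains to identify $\Phi(\infty)$. Since $f$ is $3$-Lipschitz, $\Phi_M(\infty)=\Sigma(2\nu+f(0))$. Take a frame with $\sigma=1$ and $d=M^2$, and let $h_*$ maximise $A^T$ without the restriction on the slope. Then $A^T(h_*)$ has the law of $A_M$, and $F^T(0)\le A^T(h_*)$.

If the factor $\frac12$ in \eqref{AM} is replaced by $\frac14$, the maximum has the law of $2^{1/3}A_M$. Comparing the two maxima and using \cite{OP}, we get $\int h_*'^2\le C\tau M$ with high probability. The polygon $P_{h_*}$ then has excess length at most $C\delta d$. Lemma~\ref{L2} turns it into some $P_h$, with $h\in\mathcal H$, and changes $\zeta$ by at most $C\theta\delta d$. Replacing arcs of a graph by chords does not increase $\int h'^2$. So \eqref{scale} gives $F^T(0)\ge A^T(h_*)-C\theta\tau$. By \eqref{Fconc} and \cite{OP} we conclude that $f(0)\to a^*$. This gives the second relation in \eqref{ends} and completes the proof of the theorem.

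\section{Conclusions}

We have obtained the leading asymptotics of the optimal matching cost on the two dimensional torus for every diverging sequence of exponents. In contrast with the one dimensional case, the minimax problem is reached only when $p$ is much larger than $\ln N$. For $1\ll p\ll\ln N$ the cost is the quadratic cost multiplied by $(p/\e)^{1/4}$. In between it is described by the directed problem \eqref{F}, in which a line in white noise competes with a potential of bounded exponential mean.

We have not found a closed form for $\Phi$; its value at infinity already involves the constant $a^*$, for which none is known. Open boundary conditions, and the correlation function of the optimal matching for diverging $p$, are not treated here.

\appendix
\section{Reduction of the matching problem to white noise}\label{appA}

We follow the scheme used in \cite{COPW} for $p=\infty$. Let $W_p$ be the Wasserstein distance on $\T$, with masses normalised to one. By Birkhoff's theorem, $\epsilon_p$ is the $W_p$ distance between the two empirical measures.

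If $\rho,\rho'$ are densities of mean one with values in $[\rho_-,\rho_+]$, then
\begin{equation}\label{Wp}
\rho_+^{-1/q}\|\rho-\rho'\|_{-1,p}\le W_p(\rho,\rho')\le\rho_-^{-1/q}\|\rho-\rho'\|_{-1,p}.
\end{equation}
The second inequality is the Benamou--Brenier bound along the linear interpolation. The first is Loeper's argument \cite{Loeper}. In the plane, the displacement interpolation between two densities bounded by $\rho_+$ is again bounded by $\rho_+$; this follows from the geodesic convexity of $\int\rho^r$ \cite[Proposition 9.3.9]{AGS} as $r\to\infty$. One then applies H\"older's inequality to the derivative of the integral of $\phi$ along the interpolation. For the torus, lift an optimal plan periodically and restrict its starting points to $k\times k$ periods. Apply the planar inequality to the two marginals, and let $k\to\infty$.

Choose $\ell\sim\min(p,t)^{1/8}t^{1/2}$ with $L/\ell$ an integer. Let $\rho$ be the density obtained by spreading each $y_i$ uniformly over its cell of side $\ell$. Then $|\epsilon_p-W_p(\rho,1)|\le C\ell$.

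Order the cells along a path on which consecutive cells share a side. Their occupation numbers are the increments of a uniform empirical process. By the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}, the centred counting function of $N$ uniform variables can be coupled with $\sqrt N$ times a Brownian bridge so that they differ by at most $C\ln N$, with probability tending to one. So we can couple $\rho$ and $\xi$ in such a way that, with high probability, all partial sums along the path of the cell integrals of $\rho-1-\xi_\ell$ are at most $Ct$ in absolute value.

Send these partial sums through the sides shared by consecutive cells, using a field that is affine in each cell. This gives
\[
\|\rho-1-\xi_\ell\|_{-1,p}\le Ct/\ell,\qquad\sup|\rho-1|\le C\sqrt t/\ell+Ct/\ell^2=o(1),
\]
with high probability. By \eqref{Wp}, $\epsilon_p=(1+o(1))\|\xi_\ell\|_{-1,p}+O(\ell)$.

Finally we change the cutoff. Let $G$ be the Green function of $\T$, so that $|\nabla G(y)|\le C/|y|$ and $|\nabla^2G(y)|\le C/|y|^2$. The value at $x$ of the flux $\nabla G*(\xi_\ell-\xi_1)$ is the integral of $\xi$ against the difference of two cell averages of $\nabla G(x-\cdot)$. At distance $r$ from $x$, this difference is at most $C\min(1/(1+r),\ell/r^2)$. The flux is therefore Gaussian with variance at most $C\ln(2\ell)$, and
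\[
\E\|\xi_\ell-\xi_1\|_{-1,p}\le C\sqrt{p\ln t}.
\]
With \eqref{conc}, this proves \eqref{reduction}. For two samples, couple each one to its own noise and apply \eqref{Wp} to the two densities. The difference of the two noises is $\sqrt2$ times a white noise.

In the same way, the unit cell average of $\nabla G(x-\cdot)$ is at bounded $L^2$ distance from its convolution with a fixed smooth kernel. By Plancherel's identity, that convolution is at squared distance at most $CD$ from the part of $\nabla G(x-\cdot)$ in the bands of Section~\ref{below}. Indeed, only frequency ranges of logarithmic length $O(D)$ are omitted. This proves \eqref{sharp}.

\section{Estimates for the white noise on polygons}\label{appB}

We use two known facts. First, the noise of a triangle has a version that is continuous in the vertices. By scaling and the inequalities of Dudley and Borell, its supremum over the triangles in a disc of radius $\ell$ is at most $C\ell(1+s)$, outside an event of probability $\e^{-s^2}$.

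Second, put independent standard Gaussian variables $g_y$ on the cells of an $n\times n$ box. Then
\begin{equation}\label{DW}
\Pr\Big(\max_{U}\frac{|\sum_{y\in U}g_y|}{|\partial U|}>C\ln^{3/4}n+s\Big)\le2\e^{-s^2/2},
\end{equation}
where $U$ ranges over the nonempty sets of cells and $|\partial U|$ is the perimeter. This Gaussian form of the Leighton--Shor bound is Proposition 2.2 and eq.~(11) of Ding and Wirth \cite{DW}, who follow \cite{Tal}. It is stated there for connected sets, and extends to all sets by summing over components.

\begin{proof}[Proof of Lemma~\ref{L1}]
Apply both facts with $s=C\sqrt t$, for all integer centres, radii, meshes and box sizes up to $CL$. We may also assume $|\xi(\Lambda)|\le L\sqrt t$. Recall that $t^{-1/4}=\theta^5$. The first fact gives the bound on $\sup|\zeta_1|$. It also gives (ii), by decomposing $P$ into a fan of triangles.

For (i), close $P$ and put $\ell=\lceil|P|/n\rceil$. Subdivide $P$ into at most $Cn$ edges of length at most $\ell$. Round the vertices to $\ell\Z^2$, and join consecutive ones by boundedly many lattice steps. By the triangle bound, this changes $\xi(P)$ by at most $C\sqrt t\,n\ell$. The winding number of the resulting lattice loop is a signed sum of the indicators of its level sets, and their perimeters add up to at most $Cn\ell$. So \eqref{DW} bounds its noise by $C(\ln^{3/4}n+\sqrt t)\,n\ell$. This proves (i).

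For (iii), use the same rounding with $\ell=1$. It changes both $\xi(P)$ and $\xi_1(P)$ by at most $C\sqrt t(|P|+n)$. On a lattice loop in $\Lambda$, the two differ by $L^{-2}\xi(\Lambda)$ times the signed area, and this area is at most $L$ times the length.

For (iv) it suffices to treat a triangle. Use the bound on $\sup|\zeta_1|$ if its diameter is at most $1$, and (ii) and (iii) otherwise.

For (v), cut $P$ into $\lceil|P|\rceil$ equal arcs. An arc of length $\lambda\le1$ contributes at most $C\theta^5\lambda^2$, because its winding number has $L^1$ norm at most $C\lambda^2$. If $|P|>1$, apply (i) and (iii) to the polygon of the chords.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
We use Riesz's rising sun construction. Parametrise $P$ by arclength on $[0,\lambda]$. Put $\hat z=(b-a)/d$ and $\vartheta=1-(1+\eta^2)^{-1/2}\ge\eta^2/4$, and let
\[
H(s)=\int_0^s\big(1-\vartheta-\dot P\cdot\hat z\big),\qquad\text{so that}\qquad H(\lambda)=X-\vartheta\lambda .
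\]
If $H(\lambda)\ge0$, then $\lambda\le X/\vartheta$, and we replace all of $P$ by its chord.

Otherwise let $s_*$ be the first time at which $H=H(\lambda)$. Replace by chords the arc over $[s_*,\lambda]$ and the arcs over the components of $\{s<s_*:H(s)>\min_{[0,s]}H\}$. Each component starts at a vertex, so there are at most $M+3$ such intervals $I$.

The function $H$ takes the same value at both ends of $I$. The corresponding chord thus advances by $(1-\vartheta)|I|$ along $\hat z$. Its length is at most $|I|$, so its slope is at most $\eta$. Outside these intervals $H'\le0$, and the slope is again at most $\eta$. Moreover
\[
\vartheta\sum_I|I|=\sum_I\int_I\big(1-\dot P\cdot\hat z\big)\le X .
\]

The replaced arcs have at most $CM$ edges in total. By \eqref{add} and Lemma~\ref{L1}(i),
\[
|\zeta(P)-\zeta(P')|\le C\theta^3(X/\eta^2+M).
\]
The $M$ arcs of $P'$ above the equal subintervals have diameter at most $2d/M$, and at most $CM$ edges in total. By Lemma~\ref{L1}(ii), $|\zeta(P')-\zeta(P'')|\le C\theta^5(d+M)$.
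\end{proof}

\end{document}
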